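# Learning near-optimal treatment schedules from one noisy biomarker in linear compartment models

Claude

*Autonomous unpublished manuscript*

**The best treatment schedule depends on a model of the patient that must be learned during treatment. Here we bound the cost of this learning for deterministic linear compartment models with finitely many treatments, a known number of compartments and known bounds on the coefficients. Only the logarithm of the total tumour burden is measured, with error. Suppose that every cell state can turn into every other under each treatment, and that the errors are independent, centred and sub-Gaussian. Then one policy keeps the burden at every time $t\ge3$ within a factor $(\ln t)^C$ of the least possible burden, up to a random patient-dependent factor that does not grow with $t$. Its regret in log burden is therefore $O(\ln\ln t)$, and this order is minimax optimal on a two-compartment family with Gaussian errors. If irreversible changes connect groups of such cell states, a second policy has regret $O(t^{1/2+\eta})$ for any fixed $\eta>0$, even under bounded adversarial errors. The exponent $1/2$ cannot be lowered in a guarantee for all times, even when the model is known. The second result covers the Hirata–Bruchovsky–Aihara model of prostate cancer with nondegenerate parameters. The bounds are asymptotic, and we do not claim that the policies are computationally efficient.**

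Interrupting or alternating a cancer treatment can delay resistance [1,2]. Linear compartment models describe this effect by assigning a matrix of growth and transition rates to each treatment [3], and schedules can be optimized once these matrices are known [4–6]. For a new patient they are unknown. Morino et al. [7] addressed this difficulty through prediction with expert advice [8]. They used models fitted to earlier patients to forecast prostate-specific antigen (PSA) during a period without treatment, and their stated motive was to optimize treatment for the individual. Later studies have explored personalized scheduling under uncertainty numerically [9,10]. We know of no regret bound for the problem behind this motive: how much larger must the tumour become because its model has to be learned from its own biomarker?

This is harder than forecasting. The cell populations are hidden, the parameters need not be identifiable, and the number of schedules grows exponentially with their length. Moreover, every mistake multiplies all later values of the burden. This last fact also helps. A brief change of treatment shifts the logarithm of the biomarker permanently, so the shift can be measured accurately while a good schedule continues. We show that, for reversible models, a bounded number of experiments of bounded cost extends the range of reliable planning from $n$ steps to $n^{1+c}$ steps for some $c>0$. This yields a doubly logarithmic regret. We then determine how irreversible changes alter the worst-case exponent.

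## Results

**Model and regret.** Let $\mathcal A$ be a finite set of treatments. A patient consists of nonnegative $d\times d$ matrices $A_a$, $a\in\mathcal A$, and a positive initial vector $x_0$. The cell numbers, the burden and the measurement are

$$x_t=A_{a_t}x_{t-1},\qquad y_t=\mathbf 1^\top x_t,\qquad z_t=\ln y_t+\xi_t, \tag{1}$$

with $y_0=1$. A policy chooses $a_t$ from $z_0,\dots,z_{t-1}$, possibly at random. It knows $\mathcal A$, $d$ and a bound $K\ge2$, and nothing else about the matrices or $x_0$.

A patient is *reversible* if all entries of all $A_a$ lie in $[1/K,K]$. A patient is *layered* if the $A_a$ have a common block lower triangular form, with the entries of the diagonal blocks in $[1/K,K]$ and all other entries in $[0,K]$. The diagonal blocks describe groups of interconvertible states, and the other entries describe irreversible changes. The grouping is unknown to the policy. We call the errors *sub-Gaussian* if they are independent and $\mathbb E e^{s\xi_t}\le e^{s^2\sigma^2/2}$ for all real $s$.

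For a word $w=a_1\cdots a_n$ of length $|w|=n$, put $A_w=A_{a_n}\cdots A_{a_1}$. With $r(\cdot)$ denoting the spectral radius, define for nonempty words

$$\Lambda(w)=\ln r(A_w),\qquad \gamma=\inf_w\frac{\Lambda(w)}{|w|},\qquad g(w)=\Lambda(w)-\gamma|w|\ge0. \tag{2}$$

Thus $e^\gamma$ is the lower spectral radius [11]. We call $g(w)$ the *gap* of $w$, and define the regret as

$$R_t=\ln y_t-\gamma t. \tag{3}$$

Let $y_t^*$ be the least burden at time $t$ over all schedules, and let $x_{\min}$ be the smallest entry of $x_0$. Since $\mathbf 1^\top A_w\mathbf 1\ge r(A_w)$, we have $y_t^*\ge x_{\min}e^{\gamma t}$. Hence

$$\ln(y_t/y_t^*)\le R_t-\ln x_{\min}. \tag{4}$$

We parametrize positive matrices by the vector $\theta\in\mathbb R^p$ of the logarithms of their entries, where $p=|\mathcal A|d^2$, and use the maximum norm. Reversible patients form the box $\Theta=[-\ln K,\ln K]^p$. A subscript $\theta$ refers to a candidate model, and symbols without it refer to the true patient. We put $c_0=2\ln(3K)$. Unless stated otherwise, $C$ denotes constants that depend only on $d$, $K$ and $|\mathcal A|$. Lemmas 1–7 are stated and proved in the Methods.

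**The proposed method: probe and wait (PAW).** To *test* a word $W$ of length $N$ after time $s$, we apply it three times and compute

$$\hat\Lambda(W)=\frac1N\sum_{i=1}^N\left(z_{s+2N+i}-z_{s+N+i}\right). \tag{5}$$

To *fit* a set of tests means to minimize the largest value of $|\Lambda_\theta(W)-\hat\Lambda(W)|$.

Lemma 3 supplies a finite set $U$ of words and an exponent $\alpha\in(0,1]$, both independent of the patient. The *probes* are the words $u^k$ with $u\in U$ and $0\le k<2d$, including the empty word. Put $\beta=\alpha/4$ and $q=\lceil2/\beta\rceil$.

PAW runs in phases with scales $n_1=2$ and $n_{j+1}=\lceil n_j^{1+\beta/4}\rceil$. A phase of scale $n$ receives a model $\theta_{\rm old}$, which in the first phase is any point of $\Theta$. It has three steps.

The first step locates the patient roughly. Choose a word $b$ of length $n$ that minimizes $\Lambda_{\theta_{\rm old}}$, and test $bv$ for every probe $v$. Let $\hat\theta$ fit these tests within $\Theta$.

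The second step examines the promising schedules. Let $S$ consist of the empty word and all $w$ with $|w|\le n$ and $g_{\theta_{\rm old}}(w)\le11c_0$. For $w\in S$, let $P_w$ be the Taylor polynomial of degree less than $q$ of $\theta\mapsto\Lambda_\theta(bw)$ at $\hat\theta$. These polynomials span a space of dimension $D\le C$. Choose a basis $P_{w_1},\dots,P_{w_D}$ among them whose determinant has the largest absolute value. By Cramer's rule, every $P_w$ is a combination of this basis with coefficients in $[-1,1]$. This is a barycentric spanner [12]. Test $bw_1,\dots,bw_D$.

The third step updates the model. Let $\theta_{\rm new}$ fit the tests of the second step within the closed ball of radius $\rho=n^{-\beta}$ about $\hat\theta$, and pass it to the next phase. All models produced in this way have entries in $[1/(3K),3K]$.

**Upper bound of the regret of PAW.**

**Theorem 1.** *For every reversible patient with sub-Gaussian errors, PAW satisfies*

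$$R_t\le C\ln\ln t+X\qquad\text{for all }t\ge3, \tag{6}$$

*where $X\ge0$ is a random variable of finite mean that does not depend on $t$. The bound on $\mathbb EX$ depends on $\sigma$ and the patient. For fixed matrices $A_a$, it is uniform over all initial states and all reversible patients with matrices $e^{s_a}A_a$, $s_a\in\mathbb R$.*

The theorem assumes neither identifiability nor a unique or periodic optimal schedule. By Eq. (4), it gives $y_t/y_t^*\le(\ln t)^Ce^X/x_{\min}$.

It also bounds the loss of time to relapse. Suppose that $\gamma>0$ and that relapse occurs when $y_t$ first reaches a large level $Y$. No schedule postpones relapse beyond $T^*=\lceil\gamma^{-1}\ln(Y/x_{\min})\rceil$. By Eq. (6), PAW almost surely postpones it until $T^*-O(\ln\ln T^*)$ as $Y\to\infty$.

**Proof of the upper bound.** We first bound the error of a test. By Lemma 1(d), the state after the first copy of $W$ lies between $\pi$ and $(1+C\kappa^N)\pi$ for a Perron vector $\pi$ of $A_W$, where $\kappa<1$. Nonnegative matrices preserve these inequalities. Each difference in Eq. (5) therefore equals $\Lambda(W)+O(\kappa^N)$ apart from measurement errors. For large $n$, a test in a phase of scale $n$ thus errs by more than $\varepsilon=n^{-1/3}$ with probability at most $2\exp(-n^{1/3}/(16\sigma^2))$.

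Call a phase *accurate* if all its tests err by at most $\varepsilon$ and $n\ge n_0$. The threshold $n_0$ is taken large enough for the estimates below. It depends on the patient only through the constant $L$ of Lemma 3.

*Reliable models.* Say that $\theta$ is *reliable up to length $m$* if

$$|\Lambda_\theta(w)-\Lambda(w)|\le1+\tfrac12g(w)\qquad(1\le|w|\le m).$$

Apply this to the words of length $m$ that minimize $\Lambda$ and $\Lambda_\theta$. Lemma 1(b) then gives $m|\gamma_\theta-\gamma|\le2c_0$, and so

$$|g_\theta(w)-g(w)|\le3c_0+\tfrac12g(w)\qquad(1\le|w|\le m). \tag{7}$$

If $\theta_{\rm old}$ is reliable up to length $m\le n$, it follows that

$$S\text{ contains every word with }|w|\le m\text{ and }g(w)\le5c_0. \tag{8}$$

For $m=1$, Eq. (8) holds whatever $\theta_{\rm old}$ is, because a single letter has gap at most $c_0$ in every model.

*Cutting a word.* Read any word $W$ from left to right, and close the current piece as soon as its gap reaches $2c_0$, its length reaches $m$, or $W$ ends. By Lemma 1(a,b), adding a letter raises the gap by at most $3c_0$. Every piece therefore has gap at most $5c_0$.

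If there are $k$ pieces, at least $k-|W|/m-1$ of them have gap at least $2c_0$. Lemma 1(a) gives $g(W)\ge2c_0(k-|W|/m-1)-kc_0$. Thus

$$k\le2+g(W)+2|W|/m. \tag{9}$$

*Progress in one phase.* Consider an accurate phase in which Eq. (8) holds. The true parameter is a candidate in the first step, so $|\Lambda_{\hat\theta}(bv)-\Lambda(bv)|\le2\varepsilon$ for all probes $v$. By Lemmas 3 and 4, there is a parameter $\tilde\theta$ with $\Lambda_{\tilde\theta}=\Lambda$ on all words and

$$\|\tilde\theta-\hat\theta\|\le L\,(Cn^{-1/3})^\alpha\le\rho.$$

Hence $\tilde\theta$ is a candidate in the third step. The error $G=\Lambda_{\theta_{\rm new}}-\Lambda_{\tilde\theta}$ therefore satisfies $|G(bw_i)|\le2\varepsilon$ for all $i$.

By Lemma 2, $P_w$ approximates $\Lambda_\theta(bw)$ on the ball to within $Cn\rho^q\le C/n$. The spanner property gives $|G(bw)|\le C\varepsilon$ for every $w\in S$, including the empty word. Since $\|\theta_{\rm new}-\tilde\theta\|\le2\rho$, Lemma 2 also gives

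$$|G(uv)-G(u)-G(v)|\le C\rho\qquad\text{for all nonempty }u,v.$$

Because $\varepsilon\le\rho$, we obtain $|G(w)|\le C\rho$ for all nonempty $w\in S$. Now cut an arbitrary word $W$ as above. Its pieces belong to $S$ by Eq. (8), and Eq. (9) yields

$$|\Lambda_{\theta_{\rm new}}(W)-\Lambda(W)|\le Cn^{-\beta}\left(1+g(W)+\frac{|W|}{m}\right). \tag{10}$$

For $n\ge n_0$, the new model is therefore reliable up to length $\lceil mn^{\beta/2}\rceil$.

*Recovery from mistakes.* Let $n^+\le n^{1+\beta/3}$ be the next scale, and put $m^+=\min\{n^+,\lceil mn^{\beta/2}\rceil\}$. The next phase receives a model that is reliable up to length $m^+$, and

$$n^+/m^+\le\max\{1,(n/m)\,n^{-\beta/6}\}.$$

This recursion can be started in any phase with $m=1$. Let $J=\lceil6/\beta\rceil$, and call a phase *prepared* if it directly follows $J$ accurate phases. We conclude that a prepared phase of scale $n$ receives a model that is reliable up to length $n$.

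*Summing the costs.* In a prepared phase, $b$ and all $w_i$ have true gaps at most $28c_0$ by Eq. (7). The probes have bounded lengths and hence bounded gaps. The treatments of the phase form a concatenation of at most $C$ such words. By Lemma 1(a), this concatenation and all its prefixes have gaps at most $C$, and the regret rises by at most $C$ from the start of the phase to any time within it. In any other phase it rises by at most $Cn_j$.

At most $C\ln\ln t$ phases start by time $t$. Thus Eq. (6) holds with $X=C\sum n_j$, where the sum is over the unprepared phases. The first $J$ phases and those within $J$ phases of a scale below $n_0$ contribute a deterministic finite amount. An inaccurate phase $i$ contributes at most $CJn_{i+J}\le Cn_i^C$. The remaining contribution therefore has mean at most

$$C\sum_i n_i^C\exp\!\left(-n_i^{1/3}/(16\sigma^2)\right)<\infty.$$

The uniformity statement follows from that in Lemma 3. (Proof end)

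**Optimality of the upper bound.** Consider two treatments and the family

$$A_0=\frac{e^{s_0}}6\begin{pmatrix}2&8\\1&4\end{pmatrix},\qquad A_1=\frac{e^{s_1}}6\begin{pmatrix}4&1\\8&2\end{pmatrix},\qquad x_0=\frac13\begin{pmatrix}2\\1\end{pmatrix}. \tag{11}$$

Treatment 0 leaves the compartments in the ratio $2:1$, and treatment 1 leaves them in the ratio $1:2$. Let $N_a(t)$ count the uses of $a$, and let $S_t$ count the times $i\le t$ with $a_i\ne a_{i-1}$, where $a_0=0$. Direct multiplication gives

$$\ln y_t=s_0N_0(t)+s_1N_1(t)+cS_t,\qquad c=\ln(3/2). \tag{12}$$

Here $\gamma=\min(s_0,s_1)$ and $R_t\ge0$, and the better constant schedule has $R_t\le c$.

**Theorem 2.** *Let the errors be independent $N(0,\sigma^2)$ variables with $\sigma>0$. For all sufficiently large $T$, every policy, even one that knows $T$ and the family (11), satisfies*

$$\sup_{s_0,s_1\in[-1,0]}\mathbb E R_T\ge\tfrac18\ln\ln T.$$

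These patients are reversible with $K=17$, and Theorem 1 is uniform over them. Their minimax regret is therefore of order exactly $\ln\ln T$.

*Proof.* We count forced switches, as in lower bounds for bandits with few switches or batches [13,14]. Let $M$ be the supremum. We may assume that $M\le\ln T$. Put $t_0=\lceil2+\sigma+64\sigma^{-1}\ln T\rceil$, and take an integer $t\ge t_0$ with $t^4\le T$. Let $E_a$ be the event that only treatment $a$ is used during $(t,t^4]$.

Compare the null patient $s_0=s_1=0$ with the alternative $s_a=0$, $s_{1-a}=-\Delta$, where $\Delta=\sigma/(4t^3)$. Stop the history at time $t^4$, or as soon as the policy selects $1-a$ after time $t$ if that happens earlier. The stopped history determines $E_a$. For the same past treatments, the means of each of its measurements under the two patients differ by at most $\Delta t$. Its Kullback–Leibler divergence is therefore at most $t^4(\Delta t)^2/(2\sigma^2)=1/32$. By Pinsker's inequality, the two probabilities of $E_a$ differ by at most $1/8$.

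Under the alternative, $E_a$ implies $R_T\ge\Delta(t^4-t)\ge\sigma t/8$, so it has probability at most $8M/(\sigma t)\le1/8$. Under the null, each of $E_0$ and $E_1$ thus has probability at most $1/4$. A switch occurs in $(t,t^4]$ with probability at least $1/2$.

Apply this to $t_0,t_0^4,t_0^{16},\dots$. There are $(1-o(1))\ln\ln T/\ln4$ disjoint intervals, and each switch costs $c$. The claim follows because $c/(2\ln4)>1/8$. (Proof end)

**Extension to irreversible changes.** In a layered patient, a group can be exponentially rare, and brief probes may then reveal almost nothing about it. Our second method discards candidate models when they are contradicted. Let

$$\gamma_\ell=\min_{|w|\le\ell}\Lambda(w)/|w|$$

be the best growth rate among schedules of period at most $\ell$.

**Theorem 3.** *Fix $\eta,\sigma>0$, and allow $C$ to depend on them also. For every horizon $T$ there are policies with the following guarantees, for all $t\le T$ and all error sequences bounded in absolute value by $\sigma\ln(2T)$.*

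*(a) Given $\ell\le T$, one policy satisfies, for every layered patient,*

$$\ln y_t\le\gamma_\ell t+C\ell T^\eta. \tag{13}$$

*For $\ell=\lceil\sqrt T\rceil$, it satisfies $R_t\le CT^{1/2+\eta}$.*

*(b) One policy satisfies $R_t\le CT^\eta$ for every reversible patient.*

Thus the best of more than $|\mathcal A|^\ell$ periodic schedules is matched at the cost of $O(T^\eta)$ periods. The constants do not deteriorate when mutation rates or initial cell fractions tend to zero.

Because the bounds hold for all initial states, we can restart with $T=1,2,4,\dots$. For bounded errors, this gives $R_t\le Ct^{1/2+\eta}$ in (a) and $R_t\le Ct^\eta$ in (b), without a known horizon. For sub-Gaussian errors, the same bounds hold in expectation. Indeed, an epoch violates the error bound with probability at most $2(T+1)e^{-(\ln2T)^2/2}$ and then costs at most $CT$.

We now describe the method for (a). A *block* is a reversible model with at most $d$ compartments. An *expert* is a tuple $H=(\theta^1,\dots,\theta^d)$ of blocks, and its forecast is $\Lambda_H=\max_i\Lambda_{\theta^i}$. A *record* is a word $W$ together with numbers $h^1,\dots,h^d$. The expert *explains* the record if

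$$|\Lambda_{\theta^i}(W)-h^\nu|\le\tau\quad\text{for some }i,\nu,$$

where $\tau=C_1\ln(2T)$ for a sufficiently large constant $C_1$. Put $\delta=\eta/(pd+2)$.

The method runs in episodes. Among the experts that explain all records so far and the words of length at most $\ell$, it chooses $(H,w)$ to minimize $\Lambda_H(w)/|w|$. If no expert remains, it acts arbitrarily. It then repeats $w$. Let $Z(k)$ be the measurement after $k$ repetitions. The episode ends at the first $k$ for which there is an integer $s\ge1$ with $k-ds\ge2d$ and

$$h^\nu:=Z(k-(\nu-1)s)-Z(k-\nu s)>s\Lambda_H(w)+T^\delta\qquad(\nu=1,\dots,d). \tag{14}$$

The record $(w^s;h^1,\dots,h^d)$ is then stored.

**Proof of the bounds for the second method.** The plan follows the analysis of optimistic algorithms by counting their contradictions [15].

By Lemma 5, in each episode there is a convex piecewise linear function $\varphi$ such that both $Z(k)$ and the true log burden are within $\tau/2$ of $\varphi(k)$ for $k\ge2d$. It has at most $d-1$ corners, and its slopes are among the values $\Lambda_i(w)$ of the patient's diagonal blocks. One of the $d$ intervals in Eq. (14) has no corner in its interior. The corresponding $h^\nu$ is within $\tau$ of some $s\Lambda_i(w)=\Lambda_i(w^s)$.

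The expert formed from the true diagonal blocks, repeated if necessary, therefore explains every record. Its forecast is $\Lambda$. Hence the chosen pair always satisfies $\Lambda_H(w)\le\gamma_\ell|w|$.

Fix a time in an episode, and let $k$ be the number of completed repetitions after which the episode did not end. For $2d\le j\le k-d$, take $s=\lfloor(k-j)/d\rfloor$. Some inequality in Eq. (14) fails, on an interval of length $s$ whose left end is at least $j$. By convexity,

$$\varphi(j+1)-\varphi(j)\le\Lambda_H(w)+(T^\delta+\tau)/s.$$

The sum of $1/s$ over these $j$ is at most $d(1+\ln T)$. The remaining repetitions, at most $3d+1$ in number, cost at most $C\ell$. So $\ln y_t-\gamma_\ell t$ rises by at most $C(\ell+T^{2\delta})$ from the start of an episode to any time within it.

By Lemma 6, there are at most $CT^{\delta pd}$ episodes when $T$ is large. Bounded $T$ is absorbed into $C$. This proves Eq. (13). Lemma 7 gives $\gamma_\ell\le\gamma+C/\ell$, which completes (a).

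For (b), restrict the experts to tuples of identical blocks. Choose an expert $H$ that explains all records and a word $w$ of length $T$ to minimize $\Lambda_H(w)$. Apply $w$ until the measured change $h$ over the current prefix $u$ exceeds $\Lambda_H(u)+T^\delta$. Then store $(u;h,\dots,h)$ and start a new episode.

The true model explains these records by Lemma 1(a). Lemma 1(b) therefore gives $\gamma_HT\le\gamma T+c_0$ and $g_H(w)\le c_0$. By Lemma 1(a), every prefix satisfies $\Lambda_H(u)\le\gamma|u|+4c_0$. An episode thus adds at most $T^\delta+C\ln(2T)$ to the regret, and Lemma 6 applies again. (Proof end)

**Optimality of the exponent for irreversible changes.** Take the two compartments of Eq. (11) with $s_0=1$ and $s_1=-1$. Add a third compartment that is multiplied by $e^{-1}$ under treatment 0 and by $e$ under treatment 1. It receives cells from the first two with any coefficients in $[0,1]$. Let $x_0=(1/3,1/6,1/2)^\top$.

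**Theorem 4.** *This layered patient has $\gamma=0$ and $\sup_ty_t^*<\infty$. For large $T$, every schedule satisfies*

$$\frac1T\sum_{t=1}^TR_t\ge\frac{\sqrt T}{80}-\ln2.$$

*Proof.* Put $D_t=N_0(t)-N_1(t)$. The first group has mass $\frac12e^{D_t+cS_t}$, and the third compartment has mass at least $\frac12e^{-D_t}$. Hence

$$\ln(2y_t)\ge\max\{D_t+cS_t,-D_t\}\ge\max\{cS_t/2,|D_t|\}\ge0. \tag{15}$$

Thus $\gamma\ge0$, and $\Lambda(0^k1^k)=2c$ shows that $\gamma=0$. For a prescribed time $t$, use treatment 1 for $\lfloor t/2\rfloor$ steps and treatment 0 afterwards. The final burden is at most a constant times $1+\sum_{s\le t}e^{2D_s}$, which is bounded.

Now take any schedule. If it switches at least $\sqrt T$ times in its first $\lfloor T/2\rfloor$ steps, then $cS_t/2\ge\sqrt T/20$ at all later times. Otherwise these steps form at most $\sqrt T+1$ constant runs. Each run contains at most $\sqrt T/10+1$ times with $|D_t|\le\sqrt T/20$. In both cases, for large $T$, Eq. (15) gives $\ln(2y_t)\ge\sqrt T/20$ at no fewer than $T/4$ times. (Proof end)

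**Comparison between the proposed methods and earlier methods.** The regret bound of Morino et al. [7] compares forecast losses with those of a finite set of experts, and the forecasts do not influence the patient. Results on optimal scheduling [4–6] take the model as given.

In online control, Golowich et al. [16] obtain regret $\tilde O(\sqrt T)$ for population models with known matrices, observed states and adversarial disturbances. Li et al. [17] and Sun and Jadbabaie [18] handle unknown systems by selecting from a finite pool of controllers. Their bounds grow polynomially with the size of the pool, which here would be exponential in the period. For unknown linear quadratic systems with process noise, the optimal regret has order $\sqrt T$ [19]. These settings differ from Eq. (1), so their rates are not directly comparable with ours.

The order $\ln\ln T$ is known as the number of switches or batches needed in stochastic bandits [13,14], where the regret itself is about $\sqrt T$. It is also the regret of noiseless posted pricing [20]. Theorem 1 attains it with noisy measurements, hidden states and comparison against all schedules.

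**Application to a mathematical model of prostate cancer.** The model of Hirata, Bruchovsky and Aihara [3], used in Ref. 7, has PSA equal to $x_1+x_2+x_3$. Its generators on and off androgen suppression are

$$M_{\rm on}=\begin{pmatrix}d_1&0&0\\d_2&d_3&0\\d_4&d_5&d_6\end{pmatrix},\qquad M_{\rm off}=\begin{pmatrix}e_1&e_2&0\\0&e_3&0\\0&0&e_4\end{pmatrix}.$$

Suppose that $d_2,d_4,d_5,e_2>0$, that $d_1\ne d_3$ and $e_1\ne e_3$, and that the initial state is positive. Let decisions and measurements occur at a fixed interval. The zeros in the upper left blocks can be removed by a change of coordinates.

Let $F$ have entries $F_{12}=d_1-d_3$ and $F_{21}=e_3-e_1$, with all other entries zero. Substitute $x=(I+\epsilon F)\tilde x$. The $(1,2)$ entry of $M_{\rm on}$ becomes $\epsilon(d_1-d_3)^2+O(\epsilon^2)$, and the $(2,1)$ entry of $M_{\rm off}$ becomes $\epsilon(e_3-e_1)^2+O(\epsilon^2)$. For small $\epsilon>0$ both are positive. The positive off-diagonal entries, the initial state and the weights defining PSA remain positive, and the zero off-diagonal blocks remain zero.

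After a positive rescaling of the coordinates, PSA is again their sum, and the matrix exponentials define a layered patient for some $K$. Given an upper bound on this $K$, Theorem 3(a) applies to arbitrary on–off schedules. If the third compartment is absent, the same substitution gives a reversible patient, and Theorem 1 applies.

## Discussion

For reversible linear models, ignorance of the patient costs only a power of $\ln t$ in tumour burden, apart from a factor that does not grow with time. With irreversible changes, the worst-case regret has exponent $1/2$. Theorem 4 shows that this larger cost can arise with no uncertainty about the model, because schedules that are best for different dates conflict. Theorem 3 shows that learning does not raise the exponent.

The assumptions matter. The dynamics are deterministic and contain no competition between cells. With random growth, the case $d=1$ already contains the ordinary stochastic bandit problem, so a uniform doubly logarithmic bound is impossible. The constants are not explicit and may be very large, and both methods search over exponentially many words. The results therefore describe what is possible over long horizons, and they are not clinical protocols. Over short horizons, information from earlier patients [7] may be much more important.

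Two questions remain open. We do not know whether $\mathbb EX$ in Theorem 1 can be bounded uniformly over all reversible patients. Our uniform bound for that class is Theorem 3(b). We also do not know the cost of learning for an individual layered patient whose regret with a known model is much smaller than $\sqrt t$.

## Methods

**Products of positive matrices.** The first lemma collects standard consequences of positivity, in the tradition of Birkhoff [21]. Except in the proof of Lemma 2, we use it with $B=3K$.

**Lemma 1.** *Let the $A_a$ have size at most $d$ and entries in $[1/B,B]$, where $B>1$. Put $c_0=2\ln B$ and $\kappa=1-B^{-2}$.*

*(a) Every entry of $A_w$ is within a factor $dB^4$ of $r(A_w)$. For nonzero $x\ge0$,*

$$\left|\ln\frac{\mathbf 1^\top A_wx}{\mathbf 1^\top x}-\Lambda(w)\right|\le c_0,\qquad\left|\Lambda(w_1\cdots w_k)-\sum_i\Lambda(w_i)\right|\le kc_0.$$

*In particular, $g(u)\le g(uv)+2c_0$.*

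*(b) Every letter has gap at most $c_0$, and $\min_{|w|=n}g(w)\le c_0$ for every $n$.*

*(c) For $x>0$ and complex $x'$, the ratios $(A_ax')_i/(A_ax)_i$ are convex combinations of the ratios $x'_j/x_j$, and their diameter is at most $\kappa$ times as large. Every eigenvalue of $A_w$ other than the simple Perron eigenvalue has modulus at most $\kappa\,r(A_w)$.*

*(d) For a Perron vector $\pi$ of $A_w$, there is a vector $\bar\pi>0$ such that, entrywise,*

$$\pi\bar\pi^\top\le A_w/r(A_w)\le(1+B^4\kappa^{|w|-1})\,\pi\bar\pi^\top.$$

*Proof.* (a) Any two columns of $A_w$ are within a factor $B^2$ of each other entrywise, and so are any two rows. Both $r(A_w)$ and $\mathbf 1^\top A_wx/\mathbf 1^\top x$ lie between the extreme column sums. For the concatenation, start from its Perron vector and add the changes over the $k$ pieces.

(b) For matrices of size $d'$, we have $\ln(d'/B)\le\Lambda(w)/|w|\le\ln(d'B)$, which gives the first claim. For any word $v$, cut $v^n$ into $|v|$ words of length $n$. Part (a) gives $n\Lambda(v)\ge|v|(\min_{|w|=n}\Lambda(w)-c_0)$. Divide by $|v|$ and take the infimum over $v$.

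(c) The weights of the convex combinations are $(A_a)_{ij}x_j/(A_ax)_i\ge B^{-2}x_j/\mathbf 1^\top x$. All rows of weights thus share a part of total mass $B^{-2}$. For the eigenvalue bound, take $x$ to be the Perron vector and $x'$ another eigenvector.

(d) Compare the trajectories of the $j$th unit vector and of $\pi$. After one letter their ratios lie in some interval $[\mu,B^4\mu]$ with $\mu>0$. Apply (c) to the remaining letters, and let $\bar\pi_j$ be the smallest final ratio. (Proof end)

**Dependence on the parameters.** Analyticity of growth rates under a cone condition goes back to Ruelle [22], and complex cones were developed by Rugh [23]. We need the following uniform form.

**Lemma 2.** *Fix a compact box of parameters. All functions $\theta\mapsto\Lambda_\theta(w)$ extend holomorphically to one complex neighbourhood of the box. On the box, the derivatives of any fixed order of $\Lambda_\theta(w)$ are $O(|w|)$, and those of $\Lambda_\theta(uv)-\Lambda_\theta(u)-\Lambda_\theta(v)$ are $O(1)$, uniformly in the words.*

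*Proof.* Choose $B$ so that the box lies in

$$\Omega=\{\theta:|\mathrm{Re}\,\theta_i|<\ln B,\ |\mathrm{Im}\,\theta_i|<\rho_0\text{ for all }i\},$$

where $\rho_0>0$ will be small. Constants in this proof may depend on $B$. Fix $\phi\in(0,\pi/8)$ with $\kappa\tan\phi<\phi$. Call a complex vector *narrow* if its entries are nonzero and their arguments lie in an arc of length $2\phi$.

Let $x$ be narrow, rotated so that its arguments lie in $[-\phi,\phi]$. First apply the matrix of the moduli of the entries of $A_a$. By Lemma 1(c) for $\mathrm{Re}\,x$ and $\mathrm{Im}\,x$, the new arguments lie in an arc of length at most $2\kappa\tan\phi<2\phi$. The new moduli lie between $B^{-1}\cos\phi\,\|x\|_1$ and $B\|x\|_1$. Restoring the phases of the matrix changes each coordinate by at most $B\rho_0\|x\|_1$. For small $\rho_0$, every $A_a$ therefore maps narrow vectors to narrow vectors whose entries have comparable moduli. The same holds for the transposes.

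Hence $\mathbf 1^\top A_w\mathbf 1$ does not vanish on the convex set $\Omega$, and it has a holomorphic logarithm $N(w)$ that is real at real parameters. We have

$$e^{N(uv)-N(u)-N(v)}=\left(\frac{A_v^\top\mathbf 1}{\mathbf 1^\top A_v\mathbf 1}\right)^{\!\top}\frac{A_u\mathbf 1}{\mathbf 1^\top A_u\mathbf 1}.$$

The entries of both vectors have arguments in $[-2\phi,2\phi]$ and moduli bounded above and below. Their product thus lies in a fixed compact subset of the open right half-plane. By continuity, the exponent is its principal logarithm, so $|N(uv)-N(u)-N(v)|\le C$.

It follows that $|N(w)|\le C|w|$, and that $2^{-j}N(w^{2^j})$ converges uniformly on $\Omega$ to a function within $C$ of $N(w)$. At real parameters the limit is $\Lambda_\theta(w)$. Cauchy's estimates complete the proof. (Proof end)

**Identification from finitely many probes.** Call two parameters *equivalent* if they give the same $\Lambda$ on all words. That finitely many experiments determine the behaviour of an analytic model is a familiar principle [24].

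**Lemma 3.** *There are a finite set $U$ of words and $\alpha\in(0,1]$ with the following property. For every $\theta\in\Theta$ there is $L<\infty$ such that every $\theta'\in\Theta$ lies within distance*

$$L\max_{u\in U}|\Lambda_{\theta'}(u)-\Lambda_\theta(u)|^\alpha$$

*of a parameter in $\mathbb R^p$ equivalent to $\theta$. One value of $L$ serves all points of $\Theta$ obtained from $\theta$ by multiplying each $A_a$ by a positive scalar.*

*Proof.* Work on the larger box $3\Theta$. On a compact subset of their domain, the common zero set of any family of holomorphic functions equals that of a finite subfamily [25]. By Lemma 2, this applies to the functions $\Lambda_\theta(w)-\Lambda_{\theta'}(w)$. We obtain a finite set $U$ such that two points of $3\Theta$ that agree on $U$ are equivalent.

Temporarily measure distances using matrix entries and spectral radii instead of their logarithms. This changes only constants. Let $\omega_\theta(\epsilon)$ be the largest distance from a point of $3\Theta$ that agrees with $\theta$ on $U$ to within $\epsilon$ to the set of points of $3\Theta$ that agree with it exactly. By compactness, $\omega_\theta(\epsilon)\to0$ as $\epsilon\to0$.

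By the Tarski–Seidenberg theorem [26], $\omega$ is semialgebraic jointly in $\epsilon$ and the matrix entries. For each $\theta$, its graph therefore lies in the zero set of a nonzero polynomial in $(\epsilon,\omega)$, whose degree is bounded by an integer $N$ independent of $\theta$. By Puiseux's theorem, either $\omega_\theta$ vanishes near zero or $\omega_\theta(\epsilon)\sim c'\epsilon^a$ with $a>0$. In the second case, two monomials of the polynomial must have the same order in $\epsilon$, so $a\ge1/N$. Since $\omega_\theta$ is bounded, we obtain the Łojasiewicz inequality $\omega_\theta(\epsilon)\le L\epsilon^\alpha$ with $\alpha=1/N$.

Scaling the matrices translates $\theta$ by a vector $\zeta$ and adds to each $\Lambda_\theta(w)$ a number independent of $\theta$. If $\theta$, $\theta+\zeta$ and $\theta'$ lie in $\Theta$, then $\theta'-\zeta\in3\Theta$. Apply the inequality to $\theta$ and $\theta'-\zeta$, and translate back. (Proof end)

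**Lemma 4.** *Let $\theta,\theta'\in\Theta$ and $|b|=n$. If $|\Lambda_\theta(bv)-\Lambda_{\theta'}(bv)|\le\epsilon$ for all probes $v$, then $|\Lambda_\theta(u)-\Lambda_{\theta'}(u)|\le C(\epsilon+\kappa^n)$ for all $u\in U$.*

*Proof.* Fix $u\in U$. In the model $\theta$, take $\pi,\bar\pi$ from Lemma 1(d) for the word $b$, and put $f_k=\bar\pi^\top A_u^k\pi$ and $r=r(A_u)$. Monotonicity of the spectral radius gives

$$|\ln f_k-\Lambda_\theta(bu^k)+\Lambda_\theta(b)|\le C\kappa^n.$$

By Lemma 1(a), $C^{-1}\le f_k/r^k\le C$ for all $k$. Define $f'_k$ and $r'$ in the same way for $\theta'$. The hypothesis gives $|f_k-f'_k|\le C(\epsilon+\kappa^n)$ for $k<2d$.

By symmetry, assume $r\ge r'$. Let $\chi$ and $\chi_*$ be the characteristic polynomials of $A_u$ under $\theta$ and $\theta'$, and put

$$Q(z)=\frac{\chi(z)\chi_*(z)}{z-r}=\sum_{k<2d}Q_kz^k.$$

Its coefficients are bounded. The Cayley–Hamilton theorem gives $\sum Q_kf'_k=0$. Under $\theta$, the matrix $Q(A_u)$ is $Q(r)$ times the Perron projection, so $\sum Q_kf_k=Q(r)\lim_kf_k/r^k$. Thus $|Q(r)|\le C(\epsilon+\kappa^n)$. Lemma 1(c) gives $|Q(r)|\ge(r-r')((1-\kappa)r)^{2d-2}$. Since $r$ and $r'$ are bounded below, the claim follows. (Proof end)

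**Repeated treatment of a layered patient.** Write $\Lambda_i$ for the function $\Lambda$ of the $i$th diagonal block, so that $\Lambda=\max_i\Lambda_i$.

**Lemma 5.** *For a layered patient, a nonempty word $w$ and a nonzero $x\ge0$, there are a nonempty set $I$ of groups and real numbers $b_i$ such that*

$$\left|\ln(\mathbf 1^\top A_w^kx)-\max_{i\in I}\{b_i+k\Lambda_i(w)\}\right|\le C\ln k\qquad(k\ge2d).$$

*Proof.* Put $M=A_w$ and $r_i=e^{\Lambda_i(w)}$. Expand $\mathbf 1^\top M^kx$ over nondecreasing sequences of $k+1$ groups. The *type* of a sequence specifies the $h$ groups that it visits and the subset $J$ of groups in which it stays for at least one step. There are at most $3^d$ types. For $k\ge2d$, exactly the types with $J\ne\emptyset$ occur.

Within a type, the lengths of the stays satisfy $k_i\ge1$ and $\sum_{i\in J}k_i=k-h+1$. By Lemma 1(a), $M_{ii}^{k_i}$ is entrywise within a factor $C$ of $r_i^{k_i-1}M_{ii}$. Each term is therefore within a factor $C$ of $a\prod_{i\in J}r_i^{k_i-1}$, where $a\ge0$ does not depend on $k$ or the $k_i$.

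There are at most $k^d$ terms of the type, and the largest product is $(\max_{i\in J}r_i)^{k-h+1-|J|}$. Their sum is thus within a factor $Ck^d$ of $a'(\max_{i\in J}r_i)^k$, with $a'$ independent of $k$. The burden is positive, so some type has $a'>0$. Take the maximum over these types. (Proof end)

**Counting the contradicted experts.** The next lemma combines Ramsey's theorem with the determinant argument used for linear bandits [27]. A related covering problem arises for coresets in projective clustering [28]. Constants here may depend on $\delta$ and $\sigma$.

**Lemma 6.** *Let $H_1,\dots,H_M$ be experts, and let $(W_j;h_j^1,\dots,h_j^d)$ be records with $|W_j|\le T$ and $|h_j^\nu|\le CT$. Suppose that $H_k$ explains record $j$ whenever $j<k$, and that $h_k^\nu>\Lambda_{H_k}(W_k)+T^\delta$ for all $k$ and $\nu$. For large $T$, we have $M\le CT^{\delta pd}$.*

*Proof.* Divide the parameter box of each block size into cubes of side at most $T^{-\delta}$. This divides the experts into at most $CT^{\delta pd}$ cells. It suffices to bound the number of $H_k$ in one cell by a constant.

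Let $D$ be the dimension of the space of polynomials of degree less than $\lceil2/\delta\rceil$ in $p$ variables, and put $m=\lfloor3D/\delta\rfloor+1$. Within a cell, colour each pair $j<k$ by a pair $(i,\nu)$ through which $H_k$ explains record $j$. If the cell contains more than a certain constant number of the $H_k$, Ramsey's theorem gives $m$ indices whose pairs all have one colour $(i,\nu)$. Relabel them $1,\dots,m$.

Form the matrix with entries $h_j^\nu-\Lambda_{\theta_k^i}(W_j)$. Replace each function $\Lambda_\theta(W_j)$ by its Taylor polynomial of degree less than $\lceil2/\delta\rceil$ at the centre of the common cube. By Lemma 2, this changes each entry by $O(1/T)$. The resulting matrix $Q$ has rank at most $D$, and for large $T$,

$$|Q_{jk}|\le2\tau\quad(j<k),\qquad Q_{kk}\ge T^\delta/2,\qquad|Q_{jk}|\le CT\quad(\text{all }j,k).$$

Let $\mathbf q_j^\top$ be its rows, and put $V_k=I+\sum_{j<k}\mathbf q_j\mathbf q_j^\top$. Then $(V_k)_{kk}\le5m\tau^2$. By the Cauchy–Schwarz inequality, for large $T$,

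$$\frac{\det V_{k+1}}{\det V_k}=1+\mathbf q_k^\top V_k^{-1}\mathbf q_k\ge\frac{Q_{kk}^2}{(V_k)_{kk}}\ge T^\delta.$$

Thus $\det V_{m+1}\ge T^{\delta m}>T^{3D}$. The rank bound gives $\det V_{m+1}\le(1+m^2C^2T^2)^D\le T^{3D}$ for large $T$, a contradiction. (Proof end)

**Approximation by periodic schedules.** We use the theorem of Stromquist and Woodall [29]. For $k\ge2$ nonatomic probability measures on a circle and any $\lambda\in[0,1]$, some union of at most $k-1$ arcs has measure $\lambda$ under all of them.

**Lemma 7.** *Every layered patient satisfies $\gamma_\ell\le\gamma+C/\ell$.*

*Proof.* Growth rates are bounded, so we may assume that $\ell\ge8d$. Take any word $v$, and replace it by a power so that $|v|\ge\ell$. Run the $i$th diagonal block along $v$ from its Perron vector, and let $f_i(s)$ be the change of its log mass at step $s$. Then $|f_i|\le\ln(dK)$ and $\sum_sf_i(s)=\Lambda_i(v)$. By Lemma 1(a), the sum over any cyclic subword $u$ is within $c_0$ of $\Lambda_i(u)$.

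Regard the $f_i$ as step functions on a circle of length $|v|$. Apply the theorem to normalized length and to the normalized measures with densities $f_i+2\ln(dK)$. It gives at most $d$ arcs of total length $\ell/2$, on whose union

$$\int f_i=\frac\ell2\,\frac{\Lambda_i(v)}{|v|}\qquad\text{for every }i.$$

Round the arcs inwards to whole letters and concatenate them. The resulting word $w$ satisfies $\ell/2-2d\le|w|\le\ell/2$. Lemma 1(a) gives $\Lambda_i(w)\le|w|\Lambda(v)/|v|+C$ for all $i$. Hence $\gamma_\ell\le\Lambda(v)/|v|+C/\ell$. Take the infimum over $v$. (Proof end)
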